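# A Corrected Weak Maximum Principle for Nonsmooth Mixed Constraints, with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The weak maximum principle of de Pinho and Silva for nonconvex problems with nonsmooth mixed constraints is false as stated. We give counterexamples and prove a corrected version. It assumes a constraint qualification involving the control set, integrability of the product of the Lipschitz ranks of the dynamics and the constraints, and solvability of the constraints strictly inside the radius of minimality. The last two assumptions are automatic when the constraints have bounded Lipschitz rank. The adjoint inclusion contains a sum of subdifferentials, which equals the subdifferential of the Hamiltonian when the constraints are smooth. None of these four changes can be omitted. The proof applies Ekeland's principle once and invokes no earlier maximum principle.*

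## 1 Introduction

This paper concerns the main result of de Pinho and Silva [7, Theorem 5.1], a weak maximum principle for problems with nonsmooth mixed constraints and a control set. **That theorem cannot be proved at its stated strength, because it is false.** It fails already for a convex problem with smooth data (Example 4.1). Its adjoint inclusion fails for a separate reason, even without a control set (Example 4.2). We therefore correct the statement and give a short proof of the corrected one.

The argument outlined in [7] starts from a result for convex velocity sets taken from [6], and continues with relaxation and a penalization of the endpoint constraints. The closest later work is that of Clarke and de Pinho [5] and of Li and Ye [10]. Both deduce necessary conditions for mixed constraints from Clarke's stratified theorem on differential inclusions [4], and [10] supplies explicit multipliers for nonsmooth inequalities. Ioffe gave new proofs of the inclusion theorem by reduction to auxiliary unconstrained problems [8], [9]. For bounded Lipschitz ranks our conclusions are essentially known from [5] and [10]. Those papers also obtain a Weierstrass condition, which is not part of [7] and is not treated here.

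Our proof is direct. It needs no theorem on differential inclusions or Bolza problems, no relaxation, no Filippov or Gronwall estimate, and no preliminary special case. Two of its devices are due to Clarke: Ekeland's principle applied to a cost shifted by $\varepsilon^2$ [1], and the decoupling of the state from a free copy of itself [3]. We put the shifted cost, the endpoint error and the decoupling error into a single Hilbert norm. This error vector never vanishes, and its normalization supplies the cost multiplier and the adjoint arc at once.

We study the problem (P)

$$\left\{\begin{array}{ll}\text{Minimize } l(x(0),x(1))\ \text{ subject to}&\\ \dot x(t)=f(t,x(t),u(t))&\text{a.e. } t\in[0,1]\\ g(t,x(t),u(t))\le 0,\quad u(t)\in U(t)&\text{a.e. } t\in[0,1]\\ (x(0),x(1))\in C,&\end{array}\right.$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^k$ and $g$ takes values in $\mathbb R^m$. A pair $(x,u)$ with $x$ absolutely continuous and $u$ measurable is an *admissible process* if it meets these constraints. An admissible $(\bar x,\bar u)$ is a *minimizer of radius* $\delta>0$ if no admissible process with

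$$|x(t)-\bar x(t)|\le\delta,\qquad |u(t)-\bar u(t)|\le\delta\quad\text{a.e.}$$

has smaller cost. It is a *local minimizer* if it is a minimizer of some radius.

## 2 Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball, $s^+=\max\{s,0\}$, $\bar z=(\bar x,\bar u)$ and $\bar c=(\bar x(0),\bar x(1))$. Vector inequalities are read by components. Put

$$T_\delta(t)=\bar x(t)+\delta\mathbb B,\qquad U_\delta(t)=U(t)\cap(\bar u(t)+\delta\mathbb B),$$

$$S(t)=\{(x,u)\in T_\delta(t)\times U_\delta(t):\ g(t,x,u)\le0\}.$$

Let $S^\circ(t)$ consist of the points of $S(t)$ with $|x-\bar x(t)|<\delta$ and $|u-\bar u(t)|<\delta$.

The symbols $N_A$ and $\partial$ denote the limiting normal cone and subdifferential, so $\operatorname{co}\partial$ is Clarke's subdifferential of a Lipschitz function. For functions of $(t,x,u)$, subdifferentials are taken in $(x,u)$. We use their elementary calculus and closed graph properties [2], [13], and the standard measurable selection theorems for minimizers, subgradients and normals [12, Chapter 14]. We also use the following two results.

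**Ekeland's principle** [13, Theorem 3.3.1]. *Let $\Phi\ge0$ be continuous on a complete metric space $(X,d)$, with $\Phi(e_0)\le\varepsilon^2$. Then some $e$ with $d(e,e_0)\le\varepsilon$ and $\Phi(e)\le\varepsilon^2$ minimizes $\Phi+\varepsilon d(\cdot,e)$.*

**Fritz John rule** [11, Section 5.1]. *Let $z$ be a local minimizer of $Q$ on $A\cap\{g\le0\}\subset\mathbb R^N$, where $A$ is closed and $Q,g$ are Lipschitz near $z$. Then there are $\mu_0,\dots,\mu_m\ge0$, not all zero, with $\mu_jg_j(z)=0$ for $j\ge1$ and*

$$0\in\mu_0\,\partial Q(z)+\sum_{j=1}^m\mu_j\,\partial g_j(z)+N_A(z).$$

## 3 Auxiliary Results: Pointwise Case

Fix an admissible process $(\bar x,\bar u)$ and $\delta>0$. The basic hypotheses are those of [7], except that we name the two Lipschitz ranks separately.

**(H1)** The functions $f$ and $g$ are measurable in $t$. For a.e. $t$ they are Lipschitz on $T_\delta(t)\times\mathbb R^k$ with ranks $L_f(t)\ge1$ and $L_g(t)\ge1$, where $L_f,L_g\in L^1$.

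**(H2)** The graph of $U$ is Borel measurable, and $U_\delta(t)$ is closed for a.e. $t$.

**(H3)** The set $C$ is closed, and $l$ is Lipschitz near $\bar c$.

The corrected theorem requires three further conditions.

**(R1)** There is $K>0$ such that, for a.e. $t$,
$$|\psi+\nu|\ge K\sum_j\mu_j$$
whenever $(x,u)\in S^\circ(t)$, $\mu\ge0$, $\mu\cdot g(t,x,u)=0$, $(\gamma,\psi)\in\sum_j\mu_j\operatorname{co}\partial g_j(t,x,u)$ and $\nu\in N_{U(t)}(u)$.

**(R2)** The product $L_fL_g$ is integrable.

**(R3)** There are $\rho\in(0,\delta)$ and $\eta>0$ such that, for a.e. $t$ and every $x\in T_\eta(t)$, some $u\in U_\rho(t)$ satisfies $g(t,x,u)\le0$.

Condition R1 is a form of the calibrated constraint qualification of [5]. Condition R3 is an analogue of the tempered growth condition of [4].

**Lemma 3.1** *Fix a time $t$ at which H1, H2 and R1 hold. Let $z=(y,u)\in S^\circ(t)$ minimize over $S(t)$ a function $Q$ that is Lipschitz near $z$. Then there are $(\alpha,\beta)\in\partial Q(z)$, $\xi\in N_{U(t)}(u)$ and $r\le0$ with $r\cdot g(t,z)=0$ and*

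$$(\alpha,\beta+\xi)\in\sum_jr_j\operatorname{co}\partial g_j(t,z),\qquad K\sum_j|r_j|\le|\beta|.$$

*Proof.* The Fritz John rule gives $\mu_0(\alpha,\beta)+(\gamma,\psi)+(0,\nu)=0$, with $(\alpha,\beta)\in\partial Q(z)$ and $\mu,\gamma,\psi,\nu$ as in R1. Hence $K\sum_{j\ge1}\mu_j\le\mu_0|\beta|$, which forces $\mu_0>0$. Take $r=-\mu/\mu_0$ and $\xi=\nu/\mu_0$. ∎

**Lemma 3.2** *Under H1, H2 and R1, if $L_g$ is essentially bounded then R2 and R3 hold.*

*Proof.* Only R3 needs proof. Fix $N>\max\{1,\|L_g\|_\infty/K\}$ and set $\rho=\delta/4$, $\eta=\rho/N$. Given $x\in T_\eta(t)$, let $(y,u)$ minimize $N|y-x|+|u-\bar u(t)|$ over the compact set $S(t)$. Comparison with $\bar z(t)$ shows that the minimum is at most $\rho$. Thus $u\in U_\rho(t)$ and $(y,u)\in S^\circ(t)$. If $y\ne x$, then Lemma 3.1 gives $|\beta|\le1$ and $N=|\alpha|\le L_g(t)/K$, a contradiction. So $y=x$. ∎

## 4 Counterexamples to the Original Statement

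Besides H1–H3, the following hypotheses are made in [7].

**(H4)** The functions $f(t,\bar z(t))$ and $g(t,\bar z(t))$ are integrable.

**(H5V)** There are $K_1>0$ and a measurable unit vector $h(t)$ such that, for a.e. $t$, we have $\psi\cdot h(t)\ge K_1$ whenever $(x,u)\in T_\delta(t)\times U_\delta(t)$, $g_j(t,x,u)\ge0$ and $(\gamma,\psi)\in\operatorname{co}\partial g_j(t,x,u)$.

**(H6V)** For a.e. $t$ and every $x\in T_\delta(t)$, some $u\in U_\delta(t)$ satisfies $\max_jg_j(t,x,u)=0$.

By *multipliers* we mean a number $\lambda\ge0$, an absolutely continuous arc $p$ and integrable functions $\xi,r$ such that

$$\|p\|_\infty+\lambda>0,\tag{1}$$

$$\xi(t)\in\operatorname{co}N_{U(t)}(\bar u(t))\quad\text{a.e.},\tag{2}$$

$$r(t)\le0,\qquad r(t)\cdot g(t,\bar z(t))=0\quad\text{a.e.},\tag{3}$$

$$(p(0),-p(1))\in N_C(\bar c)+\lambda\,\partial l(\bar c).\tag{4}$$

Writing $U_\delta(t)$ for $U(t)$ in (2) does not change the cone. The main theorem of [7] reads as follows.

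**Statement A.** *At a local minimizer satisfying H1–H4, H5V and H6V, there are multipliers with*

$$(-\dot p(t),\xi(t))\in\operatorname{co}\partial\big(p(t)\cdot f+r(t)\cdot g\big)(t,\bar z(t))\quad\text{a.e.}\tag{5}$$

Each example below satisfies the hypotheses of Statement A at the process $(\bar x,\bar u)=(0,0)$ and violates its conclusion.

**Example 4.1** (H5V ignores the control set). Minimize $-x(1)$ subject to $x(0)=0$ and

$$\dot x=u_2,\qquad u_1+1-\cos u_2\le0,\qquad u\in[0,1]\times[-1,1].$$

The zero process is the only admissible one. For every $\delta$, H1–H4 are clear, H5V holds with $h=(1,0)$, and H6V holds with $u=0$. By (2) and (5),

$$\xi=(r,p)\in(-\infty,0]\times\{0\}.$$

So $p\equiv0$, and (4) gives $\lambda=p(1)=0$, contradicting (1).

Adding $\|r\|_1$ to the left side of (1) would not rescue the statement. With the constraint $u_1+tu_2\le0$ instead, the same hypotheses hold, and zero is optimal because $u_2\le0$ a.e. Now $p\equiv\lambda$ and $r(t)=-\lambda/t$, so integrability forces $\lambda$, $p$ and $r$ to vanish.

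**Example 4.2** (the inclusion (5) is too strong). For $s>0$ put $\omega(s)=\log\log(e^e+1/s)$. This function decreases, $\omega\ge1$ and $s|\omega'(s)|\le1$. As $s\downarrow0$, we have $\omega(s)\to\infty$ and $s\omega'(s)\to0$.

Identify $\mathbb R^2$ with $\mathbb C$. For $x\ne0$ and $|\tau|\le\sqrt2$ define

$$\theta=t\,\omega(|x|),\qquad \sigma=\sqrt2\sin\theta,\qquad \phi_\tau(t,x)=\operatorname{Re}\big[(1+i\tau)(1+i\sigma)x\big],$$

and set $\phi_\tau(t,0)=0$. Then $\phi_\tau$ is affine in $\tau$, and $|\phi_\tau|\le3|x|$.

For $x\neq0$, the $x$-derivative of $\phi_\tau$ differs from the linear form $v\mapsto\operatorname{Re}[(1+i\tau)(1+i\sigma)v]$ by at most $\sqrt6\,|x|\,|\omega'(|x|)|$. So $\phi_\tau$ is Lipschitz in $x$ uniformly in $t$, and $\operatorname{co}\partial\phi_\tau(t,0)$ lies in the segment of such forms with $|\sigma|\le\sqrt2$. Since $(1+i\tau)(1+i\sigma)\ne0$,

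$$0\notin\operatorname{co}\partial\phi_\tau(t,0)\qquad\text{for all }|\tau|\le\sqrt2.\tag{6}$$

Take states $(x,y)$ and controls $(v,w)$ in $\mathbb R^2\times\mathbb R$, with $U=\mathbb R^3$. Let $b(s)=s/\omega(s)$ and $b(0)=0$. Minimize $y(1)$ subject to $x(0)=x(1)=0$, $y(0)=0$ and

$$\dot x=v,\qquad \dot y=3w+9b(|(x,v)|),\qquad \phi_{\pm\sqrt2}(t,x)-3w\le0.$$

Because $|b'|\le2/\omega$, the term $b(|(x,v)|)$ is Lipschitz and $C^1$, with zero gradient at the origin. For every $\delta$, H5V holds with $h=(0,0,-1)$, and H6V holds with $v=0$ and $3w=\max\phi_{\pm\sqrt2}(t,x)$.

To see that zero is optimal, put

$$W(t,x)=\frac{\tfrac12x_1\sin2\theta+2\sqrt2\,x_2\cos\theta}{\omega(|x|)},\qquad W(t,0)=0.$$

The numerator is at most $3|x|$ in modulus and its $x$-gradient has norm at most $6$. Hence $|\nabla_xW|\le9/\omega(|x|)$, and $W$ is $C^1$. Moreover

$$W_t=x_1\cos2\theta-2\sqrt2\,x_2\sin\theta=\operatorname{Re}[(1+i\sigma)^2x]\le\max\phi_{\pm\sqrt2}.$$

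Along any admissible process, therefore,

$$\frac{d}{dt}W(t,x(t))\le3w+9b(|(x,v)|)=\dot y,$$

and so $y(1)\ge0$.

Suppose that multipliers satisfy (5), and write $p=(p_x,p_y)$. We have $\xi=0$, so the $v$-component gives $p_x\equiv0$. The $y$-component and (4) give $p_y\equiv-\lambda$, whence $\lambda>0$. The $w$-component gives $r_1+r_2=-\lambda$. Since $r\le0$, for a.e. $t$ there is $|\tau|\le\sqrt2$ with

$$r_1\phi_{\sqrt2}+r_2\phi_{-\sqrt2}=-\lambda\phi_\tau.$$

The $x$-component now reads $0\in\operatorname{co}\partial\phi_\tau(t,0)$, contradicting (6).

**Example 4.3** (unbounded Lipschitz ranks). Let $a(t)=(1-t)^{-1/2}$ and $\phi(s)=\operatorname{sgn}(s)(4|s|-1)^+$. Minimize $-x(1)$ subject to $x(0)=0$, $U=\mathbb R^2$ and

$$u_1+a(t)\big(x-\phi(u_2)\big)\le0.$$

Here H5V holds with $h=(1,0)$, and H6V holds for $\delta=1/2$ with $u_1=0$ and $\phi(u_2)=x$. We consider two choices of dynamics.

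(a) Let $\dot x=a(t)(u_1-\min\{16u_2^2,1\})$, and suppose that $|u|\le1$ and $x>0$. If $|u_2|\le1/4$ then $u_1<0$, and otherwise the minimum equals $1$. In both cases $\dot x\le0$. So $x$ never becomes positive, and zero is a minimizer of radius $1$. Inclusion (5) gives $r=-ap$ and $\dot p=p/(1-t)$. Thus $(1-t)p(t)$ is constant, hence zero, and $\lambda=p(1)=0$.

(b) Let $\dot x=u_2$. If $|u|\le1/4$, then $x(t)\le\frac14(1-t)^{1/2}$ a.e., so $x(1)\le0$. Zero is therefore a minimizer of radius $1/4$. Inclusion (5) gives $(r,p)=\xi=0$, and again $\lambda=p(1)=0$.

## 5 The Corrected Principle

**Theorem 5.1** *Let $(\bar x,\bar u)$ be a minimizer of radius $\delta$ for (P), with $m\ge1$. Assume H1–H3 and R1–R3 for this $\delta$. Then there are multipliers satisfying (1)–(4) and*

$$(-\dot p(t),\xi(t))\in\operatorname{co}\partial\big(p(t)\cdot f\big)(t,\bar z(t))+\sum_{j=1}^mr_j(t)\operatorname{co}\partial g_j(t,\bar z(t))\quad\text{a.e.}\tag{7}$$

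The proof occupies Section 6. In the terms of [7], the theorem takes the following form.

**Corollary 5.2** *Let $(\bar x,\bar u)$ be a local minimizer satisfying H1–H3 and H5V. Assume that, for a.e. $t$,*

$$h(t)\cdot\nu\ge0\quad\text{whenever } u\in U(t),\ |u-\bar u(t)|<\delta,\ \nu\in N_{U(t)}(u).\tag{8}$$

*Assume also one of the following:*

1. *$L_g$ is essentially bounded;*
2. *$L_fL_g\in L^1$, and H6V holds for all sufficiently small radii.*

*Then there are multipliers satisfying (1)–(4) and (7). They satisfy (5) as well if $g(t,\cdot)$ is strictly differentiable at $\bar z(t)$ a.e. The same is true if $f(t,\cdot)$ is strictly differentiable there and either $m=1$ or every $g_j(t,\cdot)$ is Clarke regular there.*

*Proof.* Decrease $\delta$ so that it is a radius of minimality. In the notation of R1, H5V and (8) give $(\psi+\nu)\cdot h(t)\ge K_1\sum_j\mu_j$, so R1 holds. Conditions R2 and R3 follow from Lemma 3.2 in the first case, and from H6V at a radius $\rho<\delta$ in the second. Apply Theorem 5.1. In the cases listed last, the right sides of (5) and (7) are equal by the exact sum rules [2, Proposition 2.3.3 and its corollaries]. ∎

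Condition (8) is automatic when $U(t)=\mathbb R^k$. It is also automatic when $U(t)=\mathbb R^{k_1}\times V(t)$ and $h(t)\in\mathbb R^{k_1}\times\{0\}$. Hypothesis H4 is never needed, and in the first case of the corollary neither is H6V.

The examples account for each change to Statement A. In Examples 4.1 and 4.3 the data are smooth in $(x,u)$ near the minimizer, so (5) and (7) agree there.

- Example 4.1 satisfies every hypothesis of Theorem 5.1 except R1.
- Example 4.3(a), with $\delta=1$ and $\rho=1/2$, satisfies all except R2.
- Example 4.3(b), with $\delta=1/4$, satisfies all except R3.
- Example 4.2 satisfies all of them, so (7) cannot be replaced by (5) in general.

We do not decide whether R2 can be dropped when H6V holds at every small radius.

## 6 Proof of Theorem 5.1

Put $\kappa=L_fL_g$ and $P=1+\|\kappa\|_1^{1/2}$. Fix $M>0$ with

$$M(\delta^2-\rho^2)>3\delta(P+1).\tag{9}$$

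Choose $\varepsilon_0>0$ such that $l$ is Lipschitz near $\bar c+\varepsilon_0\mathbb B$, and set $C_0=C\cap(\bar c+\varepsilon_0\mathbb B)$. Throughout,

$$0<\varepsilon<\min\{1,\eta,\varepsilon_0\},\qquad \varepsilon(1+\delta\sqrt{2M})<\delta.$$

Note that $S(t)$ is compact, contains $\bar z(t)$ and has diameter at most $3\delta$.

**Step 1:** *Construction of $\lambda$ and $p$.*

Let $X$ be the set of pairs $(c,z)$, where $c=(a,b)\in C_0$ and $z=(y,u)$ is a measurable selection of $S$. It is complete for the metric

$$d\big((c,z),(c',z')\big)=|c-c'|+\int_0^1L_f|z-z'|\,dt.$$

To $(c,z)$ we attach the arc

$$x(t)=a+\int_0^tf(s,z(s))\,ds.$$

No differential equation is solved here, and $(c,z)\mapsto x$ is Lipschitz of rank $1$ for the supremum norm. In the Hilbert space $\mathbb R\times\mathbb R^n\times L^2(\kappa\,dt;\mathbb R^n)$ consider

$$R(c,z)=\Big(\big(l(c)-l(\bar c)+\varepsilon^2\big)^+,\ \ x(1)-b,\ \ x-y\Big).$$

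This vector is never zero. If it were, $(x,u)$ would be an admissible process within radius $\delta$ whose cost is less than $l(\bar c)$.

The functional

$$\Phi(c,z)=\|R(c,z)\|+M\int_0^1L_f|u-\bar u|^2dt$$

is continuous by dominated convergence, and $\Phi(\bar c,\bar z)=\varepsilon^2$. Let $(c_\varepsilon,z_\varepsilon)$ be the point given by Ekeland's principle, with $z_\varepsilon=(y_\varepsilon,u_\varepsilon)$ and arc $x_\varepsilon$. Then

$$d\big((c_\varepsilon,z_\varepsilon),(\bar c,\bar z)\big)\le\varepsilon,\qquad\|x_\varepsilon-\bar x\|_\infty\le\varepsilon,\qquad0<\sigma:=\|R(c_\varepsilon,z_\varepsilon)\|\le\varepsilon^2.$$

We have $\|R\|\le\|R\|^2/(2\sigma)+\sigma/2$, with equality at $(c_\varepsilon,z_\varepsilon)$. So this point also minimizes

$$J(c,z)=\frac{\|R(c,z)\|^2}{2\sigma}+M\int_0^1L_f|u-\bar u|^2dt+\varepsilon\,d\big((c,z),(c_\varepsilon,z_\varepsilon)\big).$$

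Write the unit vector $R(c_\varepsilon,z_\varepsilon)/\sigma$ as $(\lambda_\varepsilon,q,w)$, and define

$$p_\varepsilon(t)=-q-\int_t^1\kappa w\,ds.$$

Then $\lambda_\varepsilon\ge0$, $\|p_\varepsilon\|_\infty\le P$, and

$$\dot p_\varepsilon=\frac{\kappa\,(x_\varepsilon-y_\varepsilon)}{\sigma},\qquad \lambda_\varepsilon^2+|p_\varepsilon(1)|^2+\int_0^1\frac{|\dot p_\varepsilon|^2}{\kappa}\,dt=1.\tag{10}$$

**Step 2:** *Variation of $c$ and of $z$.*

First vary $c$ alone. This translates $x$ by the change in $a$. The last two components of $R$ contribute to $J$ a smooth function of $c$, whose gradient at $c_\varepsilon$ is

$$\Big(q+\int_0^1\kappa w\,dt,\,-q\Big)=(-p_\varepsilon(0),p_\varepsilon(1)).$$

Since $|c_\varepsilon-\bar c|<\varepsilon_0$, the sum and chain rules give

$$(p_\varepsilon(0),-p_\varepsilon(1))\in\lambda_\varepsilon\partial l(c_\varepsilon)+N_C(c_\varepsilon)+\varepsilon\mathbb B.\tag{11}$$

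Next we claim that, for a.e. $t$, the point $z_\varepsilon(t)$ minimizes over $S(t)$ the function

$$\begin{aligned}Q(t,y,u)={}&-p_\varepsilon(t)\cdot f(t,y,u)+\frac{\kappa(t)}{2\sigma}|y-x_\varepsilon(t)|^2\\&+ML_f(t)|u-\bar u(t)|^2+\varepsilon L_f(t)|(y,u)-z_\varepsilon(t)|.\end{aligned}$$

Let $z'=(y',u')$ be a measurable selection of minimizers of $Q(t,\cdot)$ over $S(t)$. Given a measurable set $E$, put $\tau=\int_E\kappa\,dt$. Let $z$ equal $z'$ on $E$ and $z_\varepsilon$ elsewhere. The arc attached to $(c_\varepsilon,z)$ is $x_\varepsilon+\Delta$, where

$$\Delta(0)=0,\qquad\dot\Delta=\mathbf 1_E\,\big(f(t,z')-f(t,z_\varepsilon)\big),\qquad\|\Delta\|_\infty\le3\delta\tau.$$

Expanding the squares, with $\varepsilon$ fixed, we get

$$\begin{aligned}\frac{\|R(c_\varepsilon,z)\|^2-\sigma^2}{2\sigma}={}&q\cdot\Delta(1)+\int_0^1\kappa w\cdot\Delta\,dt\\&+\int_E\frac{\kappa}{2\sigma}\big(|y'-x_\varepsilon|^2-|y_\varepsilon-x_\varepsilon|^2\big)dt+O(\tau^2).\end{aligned}$$

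The remainder consists of the terms quadratic in $\Delta$ and of $\sigma^{-1}\int_E\kappa\,(y_\varepsilon-y')\cdot\Delta\,dt$. Integration by parts turns the first two terms on the right into $-\int_0^1p_\varepsilon\cdot\dot\Delta\,dt$. Therefore

$$0\le J(c_\varepsilon,z)-J(c_\varepsilon,z_\varepsilon)=\int_E\big(Q(t,z')-Q(t,z_\varepsilon)\big)dt+O(\tau^2).$$

If the claim failed, then for some $s>0$ the integrand would be at most $-s\kappa(t)$ on a set of positive measure. Small subsets $E$ of that set would give $0\le-s\tau+O(\tau^2)$, which is impossible. This proves the claim.

**Step 3:** *Construction of $r$ and $\xi$.*

We first check that $z_\varepsilon(t)\in S^\circ(t)$ a.e. By R3 there is $v\in U_\rho(t)$ with $(x_\varepsilon(t),v)\in S(t)$. Compare the values of $Q$ at $z_\varepsilon(t)$ and at this point, divide by $L_f(t)\le\kappa(t)$, and use (9):

$$\frac{|y_\varepsilon(t)-x_\varepsilon(t)|^2}{2\sigma}+M|u_\varepsilon(t)-\bar u(t)|^2\le M\rho^2+3\delta(P+1)<M\delta^2.$$

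Hence $|u_\varepsilon(t)-\bar u(t)|<\delta$ and $|y_\varepsilon(t)-\bar x(t)|\le\varepsilon+\varepsilon\delta\sqrt{2M}<\delta$, as required.

Put $\theta_\varepsilon=\varepsilon+2M|u_\varepsilon-\bar u|$. By (10) and the sum rule,

$$\partial Q(t,z_\varepsilon)\subset-\operatorname{co}\partial(p_\varepsilon\cdot f)(t,z_\varepsilon)-(\dot p_\varepsilon,0)+L_f\theta_\varepsilon\mathbb B.$$

The $u$-component of any element of this set has norm at most $L_f(|p_\varepsilon|+\theta_\varepsilon)$. Lemma 3.1 and measurable selection now give measurable functions $r_\varepsilon,\xi_\varepsilon$ such that, a.e.,

$$r_\varepsilon\le0,\qquad r_\varepsilon\cdot g(t,z_\varepsilon)=0,\qquad\xi_\varepsilon\in N_{U(t)}(u_\varepsilon),\tag{12}$$

$$(-\dot p_\varepsilon,\xi_\varepsilon)\in\operatorname{co}\partial(p_\varepsilon\cdot f)(t,z_\varepsilon)+\sum_jr_{\varepsilon,j}\operatorname{co}\partial g_j(t,z_\varepsilon)+L_f\theta_\varepsilon\mathbb B,\tag{13}$$

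and

$$K\sum_j|r_{\varepsilon,j}|\le L_f(|p_\varepsilon|+\theta_\varepsilon),\qquad|(\dot p_\varepsilon,\xi_\varepsilon)|\le(1+K^{-1})\,\kappa\,(|p_\varepsilon|+\theta_\varepsilon).\tag{14}$$

The second estimate in (14) follows from the first and (13).

**Step 4:** *Passage to the limit.*

The functions $p_\varepsilon$ and $\theta_\varepsilon$ are uniformly bounded. By (14), $\zeta_\varepsilon=(\dot p_\varepsilon,\xi_\varepsilon,r_\varepsilon)$ is dominated by a fixed multiple of $\kappa\in L^1$. By the Arzelà–Ascoli and Dunford–Pettis theorems, along a sequence $\varepsilon\downarrow0$ we may assume that

$$\lambda_\varepsilon\to\lambda,\qquad p_\varepsilon\to p\ \text{uniformly},\qquad\zeta_\varepsilon\to(\dot p,\xi,r)\ \text{weakly in }L^1.$$

We may also assume that $z_\varepsilon\to\bar z$ a.e., so that $\theta_\varepsilon\to0$ a.e. Condition (4) follows from (11). From (10), (14) and dominated convergence,

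$$1\le\lambda^2+|p(1)|^2+(1+K^{-1})^2\int_0^1\kappa|p|^2dt,$$

which proves (1).

Finally, fix $t$ outside a null set. Let $\Gamma(t)$ be the set of triples that satisfy (2), (3) and (7) when substituted for $(\dot p(t),\xi(t),r(t))$. This set is convex, because $s_1D+s_2D=(s_1+s_2)D$ for a convex set $D$ and $s_1,s_2\le0$. By (12), (13) and the closed graph properties, every cluster point of the bounded sequence $\zeta_\varepsilon(t)$ lies in $\Gamma(t)$.

By Mazur's lemma, suitable convex combinations of the tails of $(\zeta_\varepsilon)$ converge a.e. to $(\dot p,\xi,r)$. So for a.e. $t$ this limit lies in the convex hull of the compact set of cluster points, and hence in $\Gamma(t)$. This proves (2), (3) and (7). ∎
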